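# The Smallest Attractive Set for Observers of Set-valued Lur'e Systems with a Prescribed Lyapunov Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Huang and Le designed a sliding mode observer for set-valued Lur'e systems whose uncertainty has a part of size $k$ outside the range of observation. They asked how far the attractive set of the error can be reduced. We answer this question exactly, in the worst case over the systems that satisfy their assumptions with a given Lyapunov matrix $P$, output matrix $F$ and margin $\epsilon$, when $d=\dim\ker F\ge2$. Our lower bounds hold for every observer. The smallest closed, convex, symmetric attractive set is an explicit ellipsoid, and systems with a single Coulomb friction contact already force it. Its radius can exceed the radius $k\|P\|/\epsilon$ stated by these authors by an arbitrarily large factor, even with three states. Without the set-valued term this factor is at most $\sqrt{d/2}$, and for linear systems its supremum is exactly $d/(2\sqrt{d-1})$. In the same worst-case sense, we find the optimal error bound at each time instant and the optimal $T$-observer gain.

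**Keywords.** Set-valued Lur'e systems; sliding mode observer; unmatched uncertainty; attractive set; lower bounds; stick-slip.

## 1 Introduction

A set-valued Lur'e system is a smooth system in feedback with a monotone relation, such as dry friction, a diode or a unilateral constraint (see the survey [8]). Luenberger-like observers for these systems were obtained by Brogliato–Heemels [7], adaptive ones by Huang et al. [11], and sliding mode ones by Le [13] and Adly–Le [3]. The last three works require the uncertainty to lie in the range of $P^{-1}F^T$, where $F$ is the output matrix and $P$ is the Lyapunov matrix of the design.

Adly–Huang–Le [2] removed this requirement. They considered

$$
\dot x=Ax+B\omega+f(x,u)+\xi(t),\qquad \omega\in-\mathcal F(Cx),\qquad y=Fx, \tag{1}
$$

with state $x\in\mathbb R^n$, known input $u$, measured output $y$ and unknown $\xi$. Suppose that the part of $\xi$ orthogonal to the above range is bounded by $k$. They proved that the error $e$ of their sliding mode observer satisfies

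$$
\limsup_{t\to\infty}\|e(t)\|\le\frac{\lambda_{\max}}{\lambda_{\min}}\,\frac{k\|P\|}{\epsilon}, \tag{2}
$$

where $\lambda_{\max},\lambda_{\min}$ are the extreme eigenvalues of $P$ and $\epsilon$ is the margin in their matrix inequality. They also stated that $\|e(t)\|$ is attracted by $\Omega=[0,k\|P\|/\epsilon]$ [2, Theorem 2(a)], and they left the reduction of the attractive set as an open problem.

The classical ultimate boundedness argument [12, Lemma 9.2] replaces the condition number in (2) by its square root. The same square root appears in Annabi's recent estimate for Lur'e-type observers [4, Proposition 15]. However, these are upper bounds for particular observers. They do not tell whether the conditioning of $P$ is a cost of the proof, of the observer, or of the estimation problem itself. We know of no published matching lower bound.

In this paper we fix any triple $(P,F,\epsilon)$ with $d=\dim\ker F\ge2$, and we determine what observers can guarantee for all systems with these data. Put

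$$
\lambda_0=\min\{\langle Px,x\rangle: Fx=0,\ \|x\|=1\},\qquad \chi=\frac{\|P\|}{\lambda_0}\le\frac{\lambda_{\max}}{\lambda_{\min}}. \tag{3}
$$

Taking the worst case over the triples with a given $d$ and with $\chi\le\bar\chi$, we obtain the following exact constants, where $s=\min\{\bar\chi,d-1\}$.

| Systems | Ultimate error, in units of $k\Vert P\Vert/\epsilon$ | $T$-observer gain, in units of $\sqrt{\Vert P\Vert/(2\epsilon)}$ |
|---|---|---|
| all, or only those with scalar $\mathcal F$ | $\sqrt{\bar\chi}$ | $\sqrt{\bar\chi}$ |
| linear | $\dfrac{d\sqrt s}{d+s-1}$ | $\sqrt{\dfrac{d\bar\chi}{d+\bar\chi-1}}$ |

In particular, the statement about $\Omega$ is false in general, and no other observer can restore it. For linear systems, the effect of ill-conditioning stops growing at $\bar\chi=d-1$. With one friction contact it is unbounded. While the contact sticks, the uncertainty stores energy in an unmeasured direction where $P$ is large. When the contact slips, this energy moves with almost no loss to a direction where $P$ is small.

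Several ingredients are known. Lower bounds from two indistinguishable trajectories are standard in optimal recovery [16] and for sliding mode differentiators (see [14]). Our upper bounds use the reduced-order observer of [3, 11], with a regularization. In the linear case we use the weighted Gramians of Abedor–Nagpal–Poolla [1], and the averaging effect of fast rotations studied by Crauel–Damm–Ilchmann [9]. Dimension-dependent constants are known for related linear quantities: see Boyd–Doyle [5] for peak and $H^\infty$ gains, and Li–Zhou [15] for transient peaks of unforced systems. Our contributions are the extremal systems and the exact constants.

Section 2 collects the tools we need. Section 3 contains the results and their proofs. Two examples are given in Section 4, and Section 5 concludes.

## 2 Notations and mathematical background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, and $\mathbb B$ for the closed unit ball. For a symmetric $P>0$, we set $\langle x,z\rangle_P=\langle Px,z\rangle$ and $\|x\|_P^2=\langle x,x\rangle_P$. The normal cone of a closed convex set $D$ is $N_D$. The scalar map $\mathrm{Sign}$ takes the value $[-1,1]$ at zero. Both maps are maximal monotone.

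Let $\mathcal F$ be maximal monotone and $\eta>0$. Its Yosida approximation $\mathcal F_\eta$ is everywhere defined and Lipschitz, and $\mathcal F_\eta(a)\in\mathcal F(a-\eta\mathcal F_\eta(a))$ [6]. Hence, for $w\in\mathcal F(b)$,

$$
\langle\mathcal F_\eta(a)-w,a-b\rangle\ge\eta\langle\mathcal F_\eta(a)-w,\mathcal F_\eta(a)\rangle\ge-\frac\eta4\|w\|^2. \tag{4}
$$

We also need Finsler's lemma [10].

**Lemma 1.** *Let $q_1,q_2$ be quadratic forms on a finite-dimensional space, with $q_2\ge0$. Suppose that $q_1(x)<0$ whenever $x\ne0$ and $q_2(x)=0$. Then $q_1-\tau q_2$ is negative definite for all large $\tau$.*

## 3 Optimal error bounds and extremal systems

We work under the assumptions of [2].

**Assumption 1:** $\mathcal F:\mathbb R^m\rightrightarrows\mathbb R^m$ is maximal monotone.

**Assumption 2:** $f$ is continuous, and $L_f$-Lipschitz in $x$.

**Assumption 3:** For some $\epsilon>0$, a symmetric $P>0$ and matrices $L,K$,

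$$
P(A-LF)+(A-LF)^TP+2L_f\|P\|I+2\epsilon I\le0,\qquad B^TP=C-KF. \tag{5}
$$

**Assumption 4:** $\xi=P^{-1}F^T\xi_1+\xi_2$ is continuous, and $\xi_2$ is orthogonal to $\mathrm{Im}(P^{-1}F^T)$. Moreover $\|\xi_i(t)\|\le\kappa_i(t)$ for known continuous positive functions $\kappa_1,\kappa_2$.

Let $\Sigma(P,F,\epsilon)$ be the class of systems (1) that satisfy Assumptions 1–3 with the given $P,F,\epsilon$. Along a trajectory, $x$ is locally absolutely continuous, $u$ is piecewise continuous and $\omega$ is locally square integrable. Throughout,

$$
\mathcal X=\ker F,\qquad d=\dim\mathcal X\ge2,\qquad S=\{v\in\mathcal X:\|v\|_P=1\}.
$$

**Remark 1.** i) Let $\Pi$ be the $P$-orthogonal projection onto $\mathcal X$. Its kernel is $\mathrm{Im}(P^{-1}F^T)$, whose Euclidean orthogonal complement is $P\mathcal X$. Since $I-\Pi$ vanishes on $\ker F$, we have $I-\Pi=HF$ for some matrix $H$.

ii) For $h\in\mathcal X$, (3) and (5) give

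$$
\langle Ah,h\rangle_P\le-(\epsilon+L_f\|P\|)\|h\|^2,\qquad B^TPh=Ch,\qquad \|h\|\le\|h\|_P/\sqrt{\lambda_0}. \tag{6}
$$

**Definition 1.** An *observer* is any map that produces $\tilde x(t)$ from $t$, an initial guess $\tilde x_0$ and the restrictions of $u,y$ to $[0,t]$. It may depend on the whole system and on $\kappa_1,\kappa_2$. Its error is $e=\tilde x-x$.

**Definition 2.** A *twin pair* consists of two trajectories $x^\pm$ with the same input and the same output, driven by uncertainties $\pm\xi$ with $\xi(t)\in P\mathcal X$. Its *gap* is $h=(x^+-x^-)/2$.

Along a twin pair $\xi_1=0$, so our lower bounds hold for every $\kappa_1$. Started from the same guess, an observer returns the same estimate on both trajectories. Therefore

$$
e^--e^+=2h,\qquad \max\{\|e^+(t)\|,\|e^-(t)\|\}\ge\|h(t)\|. \tag{7}
$$

For the upper bounds we use the Lipschitz differential equation

$$
\dot z=\Pi\big(A\tilde x_\eta-B\mathcal F_\eta(C\tilde x_\eta)+f(\tilde x_\eta,u)\big),\qquad \tilde x_\eta=z+Hy,\qquad z(0)=\Pi\tilde x_0. \tag{8}
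$$

By *observer (8)* we mean the lexicographically smallest cluster point $\tilde x(t)$ of the sequence $(\tilde x_{1/j}(t))_{j\ge1}$. The next proof shows that this sequence is bounded. Thus no existence assumption on a set-valued observer is needed.

**Theorem 2.** *Let $r_0\ge0$, and let $r$ solve*

$$
\dot r=\max_{v\in S}\big\{\kappa_2(t)\|Pv\|-\epsilon\|v\|^2r\big\},\qquad r(0)=r_0. \tag{9}
$$

(a) *Under Assumptions 1–4, if $\|\tilde x_0-x(0)\|_P\le r_0$, then observer (8) satisfies $e(t)\in\mathcal X$ and $\|e(t)\|_P\le r(t)$ for all $t$.*

(b) *Let $r_0,T>0$, and let $e_*\in\mathcal X$ with $0<\|e_*\|_P<r(T)$. Some system in $\Sigma(P,F,\epsilon)$ has a twin pair on $[0,T]$ with $\|\xi\|\le\kappa_2$, $\|h(0)\|_P\le r_0$ and $h(T)=e_*$.*

*Consequently, for $r_0,T>0$, the smallest bound on $\|e(T)\|$ that observers can guarantee throughout $\Sigma(P,F,\epsilon)$ is $r(T)/\sqrt{\lambda_0}$.*

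*Proof.* (a) Denote the right-hand side of (9) by $\Phi(t,r)$. It is Lipschitz and decreasing in $r$. Since $\Phi(t,0)\ge0$, we have $r\ge0$.

The error $e_\eta=\tilde x_\eta-x=z-\Pi x$ lies in $\mathcal X$. Put $\rho=\|e_\eta\|_P$, so that $\rho(0)\le r_0$. From $\Pi\xi=\Pi\xi_2$, (4), (6) and Assumption 2, we obtain almost everywhere

$$
\frac12\frac{d}{dt}\rho^2\le-\epsilon\|e_\eta\|^2+\kappa_2\|Pe_\eta\|+\frac\eta4\|\omega\|^2\le\rho\,\Phi(t,\rho)+\frac\eta4\|\omega\|^2.
$$

Let $\Delta=\max\{\rho-r,0\}$. Where $\Delta>0$, we have $\Phi(t,\rho)\le\Phi(t,r)$ and $\Delta\le\rho$. Hence $\Delta\dot\Delta\le\eta\|\omega\|^2/4$, and

$$
\|e_\eta(t)\|_P\le r(t)+\sqrt{\eta/2}\,\|\omega\|_{L^2(0,t)}.
$$

Every cluster point as $\eta\to0$ therefore has the stated properties.

(b) Fix $\eta\in(0,1)$. There is a smooth curve $v:[0,T]\to S$ with $v(T)=e_*/\|e_*\|_P$ and

$$
\int_0^T\big|\dot r-\kappa_2\|Pv\|+\epsilon\|v\|^2r\big|\,dt\le\eta.
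$$

Indeed, the expression maximized in (9), evaluated along $r(t)$, is uniformly continuous on $[0,T]\times S$. So it suffices to take maximizers at the points of a fine mesh, hold them constant, and join them to each other and to $v(T)$ by smooth arcs of short total duration. Such arcs exist because $d\ge2$.

Choose a smooth $\kappa>0$ with $\kappa_2-\eta\le\kappa\le\kappa_2$, and let

$$
\dot\rho=\kappa\|Pv\|-(\epsilon+\eta)\|v\|^2\rho,\qquad\rho(0)=r_0.
$$

Then $\rho>0$. The function $\frac{d}{dt}(r-\rho)+(\epsilon+\eta)\|v\|^2(r-\rho)$ has $L^1$ norm $O(\eta)$. Thus $\rho(T)=r(T)+O(\eta)$, and we fix $\eta$ such that $\rho(T)>\|e_*\|_P$. Set

$$
A=-\epsilon P^{-1},\qquad h=\rho v,\qquad\xi=\kappa\frac{Pv}{\|Pv\|},\qquad g=Ah+\xi-\dot h.
$$

Since $\langle\dot h,h\rangle_P=\rho\dot\rho$, we get $\langle g,h\rangle_P=\eta\|h\|^2>0$. By compactness, there is $R$ such that $R\langle g,h\rangle_P\ge\|g\|_P\|h\|_P^2$ on $[0,T]$. Take

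$$
B=P^{-1/2},\qquad C=P^{1/2},\qquad\mathcal F=N_{R\mathbb B},\qquad f(x,u)=u.
$$

Then (5) holds with $L=0$ and $K=0$. Define

$$
x^+=\frac{Rg}{\|g\|_P},\quad x^-=x^+-2h,\quad\omega^+=-2P^{1/2}g,\quad\omega^-=0,\quad u=\dot x^--Ax^-+\xi.
$$

The point $Cx^+$ lies on the boundary of $R\mathbb B$, and $-\omega^+$ is an outer normal there. Moreover,

$$
\|Cx^-\|^2=R^2-4R\frac{\langle g,h\rangle_P}{\|g\|_P}+4\|h\|_P^2\le R^2.
$$

Hence $\omega^\pm\in-\mathcal F(Cx^\pm)$. Finally, $\dot x^-=Ax^-+u-\xi$ and $\dot x^+=Ax^+-2g+u+\xi$. Since $Fh=0$, this is a twin pair. Multiplying $R$ and all signals by $\|e_*\|_P/\rho(T)<1$ gives $h(T)=e_*$.

The last assertion follows from (a), (6) and (7), with $\tilde x_0=(x^+(0)+x^-(0))/2$ and with $e_*$ in a direction that attains $\lambda_0$. ∎

**Remark 2.** In the Lyapunov computation of [2], one may bound $|\langle P\xi_2,e\rangle|$ by $\sqrt{\|P\|}\,\kappa_2\|e\|_P$. Every solution of the sliding mode observer of [2] then satisfies $\|e\|_P\le\bar r$, where

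$$
\dot{\bar r}=\sqrt{\|P\|}\,\kappa_2-\epsilon\bar r/\|P\|,\qquad\bar r(0)=r_0.
$$

If $\mathcal X$ contains eigenvectors of $P$ for both $\lambda_{\max}$ and $\lambda_{\min}$, then $\bar r=r$ and $\lambda_0=\lambda_{\min}$. In this case that observer attains the optimal bound on $\|e(t)\|$ at every time.

The system in Theorem 2(b) depends on the horizon and has an $n$-dimensional feedback. We now show that a scalar feedback forces the extreme errors at arbitrarily large times.

**Definition 3.** Let $\kappa_2\equiv k$. A set $\mathcal K\subset\mathbb R^n$ is *attractive for* $\Sigma(P,F,\epsilon)$ if each system in this class has an observer with $\mathrm{dist}(e(t),\mathcal K)\to0$ along all trajectories on $[0,\infty)$ that satisfy Assumption 4.

**Definition 4** (after [2])**.** A *$T$-observer with gain $\mu$* satisfies

$$
\|e(t)\|\le\varphi(t)+\mu\|\xi\|_{L^2(0,t)}
$$

along all trajectories with continuous $\xi$. Here $\varphi$ depends only on $x(0)$ and $\tilde x_0$, vanishes when they are equal, and decays exponentially.

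Put

$$
r_*=\frac k\epsilon\max_{v\in S}\frac{\|Pv\|}{\|v\|^2},\qquad
\mathcal E=\{e\in\mathcal X:\|e\|_P\le r_*\},\qquad
\mu_*=\frac1{\sqrt{2\epsilon\lambda_0}}\max_{v\in S}\frac{\|Pv\|}{\|v\|}.
$$

The Euclidean radius of $\mathcal E$ is $R_*=r_*/\sqrt{\lambda_0}$. The following lemma turns a prescribed motion in $\mathcal X$ into an admissible system.

**Lemma 3.** *Let $M:\mathcal X\to\mathcal X$ and $\Gamma:\mathcal X\to P\mathcal X$ be linear maps with*

$$
\langle(M-\Gamma)h,h\rangle_P<-\epsilon\|h\|^2\qquad\text{for all }h\in\mathcal X\setminus\{0\}. \tag{10}
$$

*Then $A=(M-\Gamma)\Pi-(I-\Pi)$ satisfies the inequality in (5) with $L_f=0$ and some $L$. Moreover, $Ah+\Gamma h=Mh$ on $\mathcal X$.*

*Proof.* Apply Lemma 1 to $\langle Ax,x\rangle_P+\epsilon\|x\|^2$ and $\|Fx\|^2$, and take $L=\tau P^{-1}F^T$. The identity follows from $\Pi h=h$. ∎

**Theorem 4.** *Let $P,F,\epsilon$ and $k>0$ be given, with $d\ge2$.*

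(a) *For every system in $\Sigma(P,F,\epsilon)$, observer (8) is a $T$-observer with gain $\mu_*$. If $\kappa_2\equiv k$, its error satisfies $\mathrm{dist}(e(t),\mathcal E)\to0$.*

(b) *Let $e_*\in\mathcal X$ with $0<\|e_*\|_P<r_*$. Some system in $\Sigma(P,F,\epsilon)$, with a scalar input and the scalar feedback $\mathcal F=m_0\,\mathrm{Sign}$, has a twin pair with $\|\xi\|\le k$ whose gap is periodic and passes through $e_*$. Its states and input are bounded.*

(c) *Let $\mu<\mu_*$. Some system in $\Sigma(P,F,\epsilon)$, with a scalar input and the scalar feedback $\mathcal F=N_{[0,\infty)}$, has no $T$-observer with gain $\mu$.*

*Consequently, $\mathcal E$ is the smallest closed convex set, symmetric about the origin, that is attractive for $\Sigma(P,F,\epsilon)$. The smallest ultimate bound on $\|e\|$ is $R_*$, and the smallest $T$-observer gain is $\mu_*$.*

*Proof.* (a) If $\kappa_2\equiv k$, the right-hand side of (9) is strictly decreasing in $r$ and vanishes at $r_*$. Thus $r(t)\to r_*$, and Theorem 2(a) applies.

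The proof of Theorem 2(a) also works with $\kappa_2=\|\xi_2\|$ and $r_0=\|\tilde x_0-x(0)\|_P$. For the corresponding $r$, let $\Delta=\max\{r-r_0\exp(-\epsilon t/\|P\|),0\}$. Since $\|v\|^2\ge1/\|P\|$ on $S$,

$$
\Delta\dot\Delta\le\max_{v\in S}\big\{\|\xi_2\|\|Pv\|\Delta-\epsilon\|v\|^2\Delta^2\big\}\le\tfrac12\lambda_0\mu_*^2\|\xi_2\|^2.
$$

Integrating, and using (6) and $\|\xi_2\|\le\|\xi\|$, gives the gain $\mu_*$.

Parts (b) and (c) share one construction.

*The system.* Let $v,v_*\in S$. Choose $b\in S$ with $\langle b,v\rangle_P=0$ and $v_*\in\mathrm{span}\{v,b\}$. Let $\gamma,\sigma$ satisfy

$$
0<\sigma<\gamma\|Pv\|^2-\epsilon\|v\|^2. \tag{11}
$$

For $h\in\mathcal X$, write $\zeta_1=\langle h,v\rangle_P$ and $\zeta_2=\langle h,b\rangle_P$, and define

$$
\Gamma h=\gamma\zeta_1Pv,\qquad Mh=\sigma\zeta_1v-\tau(h-\zeta_1v)+\nu(\zeta_1b-\zeta_2v).
$$

The term in $\nu$ contributes nothing to (10), and the term in $\tau$ contributes $-\tau\|h-\zeta_1v\|_P^2$. By (11), inequality (10) holds at $h=v$. Lemma 1 therefore gives $\tau>\sigma$ such that (10) holds for every $\nu$.

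Take $A$ from Lemma 3, together with $B=b$, $C=b^TP$ and $f(x,u)=bu$. This system belongs to $\Sigma(P,F,\epsilon)$ for every scalar maximal monotone $\mathcal F$.

*The gap.* Let $h=\zeta_1v+\zeta_2b$ and $\xi=\Gamma h$. For a scalar function $w$, the equation $\dot h=Ah+\xi+bw$ reads

$$
\dot\zeta_1=\sigma\zeta_1-\nu\zeta_2,\qquad\dot\zeta_2=\nu\zeta_1-\tau\zeta_2+w. \tag{12}
$$

Let $\nu>(\sigma+\tau)/2$. We start on the ray of $v$ and alternate two phases.

- *Stick:* $\zeta_2=0$ and $w=-\nu\zeta_1$. Then $\zeta_1$ grows at the exponential rate $\sigma$.
- *Slip:* $w=0$, for a time $t_\nu=2\pi/\sqrt{\nu^2-(\sigma+\tau)^2/4}$.

In a slip, the eigenvalues of (12) are $(\sigma-\tau)/2\pm2\pi i/t_\nu$. Starting from $av$ with $a>0$, the gap makes one full turn. It crosses the ray of $v_*$ and ends at $a\exp((\sigma-\tau)t_\nu/2)v$. Since $\frac12\frac d{dt}\|h\|_P^2=\sigma\zeta_1^2-\tau\zeta_2^2$, throughout this phase

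$$
a\exp(-\tau t_\nu)\le\|h\|_P\le a\exp(\sigma t_\nu). \tag{13}
$$

*The twin pair.* Define $c$ and $u$ by

$$
\dot c=(I-bC)Ac+b\,\tfrac{d}{dt}|\zeta_2|,\qquad c(0)=0,\qquad u=\tfrac d{dt}|\zeta_2|-|w|-CAc.
$$

Since $Cb=1$, we have $Cc=|\zeta_2|$. Also $\dot c=Ac+b(|w|+u)$. Put $x^\pm=c\pm h$ and $\omega^\pm=|w|\pm w$. Then

$$
\dot x^\pm=Ax^\pm+b\omega^\pm+bu\pm\xi,\qquad Fx^+=Fx^-.
$$

In a stick, $Cx^\pm=0$ and $\omega^\pm\ge0$. In a slip, $Cx^\pm=|\zeta_2|\pm\zeta_2\ge0$ and $\omega^\pm=0$. Thus $x^\pm$ is a twin pair for $\mathcal F=N_{[0,\infty)}$.

If $|w|\le m_0$, then $\omega^\pm-m_0\in-m_0\,\mathrm{Sign}(Cx^\pm)$. In that case $x^\pm$ is also a twin pair for $\mathcal F=m_0\,\mathrm{Sign}$, with input $u+m_0$.

(b) Let $v$ attain the maximum in $r_*$, and let $v_*=e_*/\|e_*\|_P$. Let each stick last just long enough to restore the amplitude

$$
a=\frac{k\exp(-\sigma t_\nu)}{\gamma\|Pv\|}.
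$$

Then $h$ and $w$ are periodic and bounded, and $\|\xi\|\le k$ by (13). The gap crosses the ray of $v_*$ with

$$
\|h\|_P\ge\frac{k\exp(-(\sigma+\tau)t_\nu)}{\gamma\|Pv\|}.
$$

As $\gamma\downarrow\epsilon\|v\|^2/\|Pv\|^2$, the quotient $k/(\gamma\|Pv\|)$ tends to $r_*$. We can therefore choose $\gamma$, then $\sigma$ and $\tau$, and finally $\nu$, so that the lower bound exceeds $\|e_*\|_P$. After scaling down, $h$ passes through $e_*$.

It remains to show that $c$, and hence $u$, is bounded. The vector $c-b|\zeta_2|$ lies in $\ker C=\ker\Pi\oplus(\mathcal X\cap\ker C)$. It solves a linear equation with matrix $(I-bC)A$ and bounded forcing. In this decomposition the matrix is block triangular. Its first diagonal block is $-I$, and the second is strictly dissipative for $\langle\cdot,\cdot\rangle_P$ by (10). So it is Hurwitz on $\ker C$, and $c$ is bounded.

(c) Let $v$ attain the maximum in $\mu_*$, and choose $v_*$ with $\|v_*\|=1/\sqrt{\lambda_0}$. Take $\gamma=2\epsilon\|v\|^2/\|Pv\|^2$, so that (11) means $0<\sigma<\epsilon\|v\|^2$.

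Let the $j$-th stick last $j$ time units and end at $a_jv$. Then $a_{j-1}/a_j\to0$. Let $I_j$ be the integral of $\zeta_1^2$ from time zero to the end of this stick. By (13),

$$
I_j\le I_{j-1}+t_\nu\exp(2\sigma t_\nu)a_{j-1}^2+\frac{a_j^2}{2\sigma},
$$

so $\limsup I_j/a_j^2\le1/(2\sigma)$. In the next slip, $h$ crosses the ray of $v_*$ with $\|h\|\ge a_j\exp(-\tau t_\nu)/\sqrt{\lambda_0}$. By (7), the gain of any $T$-observer is at least

$$
\frac{\exp(-\tau t_\nu)}{\sqrt{\lambda_0}\,\gamma\|Pv\|}\Big(\frac1{2\sigma}+t_\nu\exp(2\sigma t_\nu)\Big)^{-1/2}.
$$

This tends to $\mu_*$ when first $\nu\to\infty$ and then $\sigma\uparrow\epsilon\|v\|^2$.

Finally, let $\mathcal K$ be closed, convex, symmetric and attractive. For the pair in (b), the identity $h=(e^--e^+)/2$ gives $\mathrm{dist}(h(t),\mathcal K)\to0$. By periodicity, $e_*\in\mathcal K$. Such points $e_*$ are dense in $\mathcal E$, so $\mathcal E\subset\mathcal K$. ∎

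**Remark 3.** i) On $S$ we have $\|Pv\|^2\le\|P\|$ and $\|v\|^2\ge1/\|P\|$. Hence

$$
R_*\le\sqrt\chi\,\frac{k\|P\|}\epsilon,\qquad\mu_*\le\sqrt\chi\,\sqrt{\frac{\|P\|}{2\epsilon}},
$$

with equalities when $\mathcal X$ contains an eigenvector for $\lambda_{\max}$. This happens for $P=\mathrm{diag}(1,\dots,1,1/\bar\chi)$ and $F=(1,0,\dots,0)$ with $n=d+1$, which proves the first row of the table.

ii) The argument for $\Omega$ in [2] shows that $\|e\|_P$ decreases outside a Euclidean ball. This makes a level set of $\|\cdot\|_P$ containing the ball attractive, but not the ball itself. Estimate (2) is not affected.

The next result shows that, in a fixed dimension, only the monotone feedback can make the factor unbounded. We call (1) *linear* if $B=0$ and $f$ does not depend on $x$.

**Theorem 5.** *Let $d\ge2$, $\bar\chi\ge1$ and $s=\min\{\bar\chi,d-1\}$, and put*

$$
\Lambda=\frac{d\sqrt s}{d+s-1},\qquad\Theta=\sqrt{\frac{d\bar\chi}{d+\bar\chi-1}}.
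$$

*Consider the systems that satisfy Assumptions 1–3 with $\dim\ker F=d$ and $\chi\le\bar\chi$. In the ultimate bounds, let $\kappa_2\equiv k$.*

(a) *For a linear system, observer (8) satisfies $\limsup_{t\to\infty}\|e(t)\|\le\Lambda k\|P\|/\epsilon$, and it is a $T$-observer with gain $\Theta\sqrt{\|P\|/(2\epsilon)}$.*

(b) *If $\Lambda$ or $\Theta$ is replaced by a smaller number, then for some such linear system with $n=d+1$, no observer satisfies the corresponding bound.*

(c) *If $B=0$, then for every value of $L_f$, observer (8) satisfies $\limsup_{t\to\infty}\|e(t)\|\le\sqrt{d/2}\;k\|P\|/\epsilon$.*

*Proof.* Divide $P$ and $\epsilon$ by $\|P\|$, and use $\epsilon t/\|P\|$ as the new time. This multiplies $\xi$ by $\|P\|/\epsilon$ and reduces the proof to the case $\|P\|=\epsilon=1$.

Let the columns of $E$ be a $P$-orthonormal basis of $\mathcal X$, so that $\Pi=EE^TP$ and $\|E^TP\|\le1$. Put $G=E^TE$, $\hat A=E^TPAE$ and $\ell=L_f$. When $B=0$, equation (8) does not depend on $\eta$. Writing its error as $e=Ez$, we have $\|e\|^2=z^TGz$ and

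$$
\dot z=\hat Az+w,\qquad\|w\|\le\|\xi_2\|+\ell\|e\|,\qquad\hat A+\hat A^T\le-2(1+\ell)G,\qquad I\le G\le\bar\chi I. \tag{14}
$$

(a) Here we may take $\ell=0$. For $0\le\alpha\le1-1/d$, the matrix $\hat A+\alpha I$ is Hurwitz. The matrix

$$
Y=\int_0^\infty\exp(2\alpha t)\exp(t\hat A)\exp(t\hat A^T)\,dt>0
$$

solves $(\hat A+\alpha I)Y+Y(\hat A+\alpha I)^T=-I$. Rotate the basis so that $Y=\mathrm{diag}(y_i)$. The diagonal entries of this equation, together with $\hat A_{ii}\le-G_{ii}$, give

$$
2y_i(G_{ii}-\alpha)\le1. \tag{15}
$$

By the Cauchy–Schwarz inequality, a positive semidefinite matrix of order $d$ is at most $d$ times its diagonal. Applying this to $G-I$, we get

$$
G\le I+d\,\mathrm{diag}(G_{ii}-1). \tag{16}
$$

Let

$$
\theta=\frac{\bar\chi}{\bar\chi-1+d(1-\alpha)}\in(0,1],
$$

so that $\theta+(1-\theta)\bar\chi=\theta d(1-\alpha)$. Add $\theta$ times (16) to $1-\theta$ times the inequality $G\le\bar\chi I$. With (15), this yields

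$$
G\le\theta d\,\mathrm{diag}(G_{ii}-\alpha)\le\frac{\theta d}2\,Y^{-1}.
$$

The free response of (14) decays exponentially. By the Cauchy–Schwarz inequality, the forced response $z_f$ satisfies, for every vector $\psi$,

$$
\langle\psi,z_f(t)\rangle^2\le\psi^TY\psi\int_0^t\exp(-2\alpha t')\|w(t-t')\|^2dt'.
$$

Taking $\psi=Y^{-1}z_f(t)$, we obtain

$$
\|Ez_f(t)\|^2\le\frac{\theta d}2\int_0^t\exp(-2\alpha t')\|\xi_2(t-t')\|^2dt'.
$$

For $\alpha=0$ we have $\theta d=\Theta^2$, which gives the $T$-observer gain. For $\alpha=(d+s-1)/(2d)\le1-1/d$, we have $\theta=2s/(d+s-1)$ in both cases $s=\bar\chi$ and $s=d-1$. The right-hand side is then at most $\theta dk^2/(4\alpha)=\Lambda^2k^2$.

(b) Fix $\beta\in[1,\bar\chi]$. In $\mathbb R^{d+1}$, take $F=(0,\dots,0,1)$, $\epsilon=1$ and

$$
P_\delta=I-(1-\delta)aa^T,\qquad a=\big(\sqrt{1-1/\beta},\,0,\dots,0,\,1/\sqrt\beta\big)^T.
$$

Define $E:\mathbb R^d\to\mathcal X$ by $Ez=(\sqrt\beta z_1,z_2,\dots,z_d,0)$, and let $z_0=(1,0,\dots,0)^T\in\mathbb R^d$. The matrix $P_0$ is an orthogonal projection, and

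$$
\|P_0Ez\|^2=\langle P_0Ez,Ez\rangle=\|z\|^2,\qquad G:=E^TE=I+(\beta-1)z_0z_0^T. \tag{17}
$$

For $0<\delta<1$, we have $P_\delta>0$, $\|P_\delta\|=1$ and $P_\delta\ge P_0$. Hence $\chi\le\beta$.

Split $\mathbb R^d$ orthogonally into $\lfloor d/2\rfloor$ planes and, if $d$ is odd, one line. Choose the splitting so that the projection of $z_0$ has squared length $2/d$ on each plane and $1/d$ on the line. Let $J$ be the skew-symmetric matrix that generates the rotation of the $j$-th plane with angular speed $j$ and vanishes on the line. Then $\exp(2\pi J)=I$. Since the speeds are distinct,

$$
\frac1{2\pi}\int_0^{2\pi}\exp(tJ)z_0z_0^T\exp(-tJ)\,dt=\frac1dI.
$$

Put $q=(d+\beta-1)/d$ and $D(t)=\exp(tJ)(qI-G)\exp(-tJ)$. This function has mean zero, and $\dot D=JD-DJ$. Integration by parts shows that

$$
Z=-\frac1{2\pi}\int_0^{2\pi}tD(t)\,dt\qquad\text{satisfies}\qquad ZJ-JZ=qI-G.
$$

Let $\sigma\ge0$ and $\gamma>\sigma+q$. For large $\nu$, set $U=I+Z/\nu$ and

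$$
\hat M=\sigma I+\nu UJU^{-1}=\nu J+(\sigma+q)I-G+O(1/\nu).
$$

Then $z^T\hat Mz-\gamma\|z\|^2<-z^TGz$ for all $z\ne0$. By (17), this is (10) at $\delta=0$ for $M=E\hat ME^{-1}$ and $\Gamma=\gamma P_\delta$. The inequality is strict, so it persists for small $\delta>0$. Lemma 3 gives an admissible linear system, with $B=0$, $C=0$ and $f=0$. It has the twin pair $x^\pm=\pm h$, where

$$
h(t)=\exp(\sigma t)\,EU\exp(\nu tJ)z_0,\qquad\xi=\gamma P_\delta h.
$$

Let $o(1)$ denote terms that are independent of time and vanish as $\nu\to\infty$ and $\delta\to0$. By (17),

$$
\|\xi(t)\|\le(\gamma+o(1))\exp(\sigma t),\qquad
\|h(t_j)\|=(\sqrt\beta+o(1))\exp(\sigma t_j)\quad\text{at }t_j=2\pi j/\nu.
$$

We now apply (7) in two ways.

- Take $\beta=s$, $\sigma=0$ and $\gamma\downarrow q$, and scale the pair so that $\sup\|\xi\|=k$. The resulting lower bounds on the ultimate error approach at least $k\sqrt s/q=\Lambda k$.
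- Take $\beta=\bar\chi$, $\sigma=q$ and $\gamma\downarrow2q$. The resulting lower bounds on the $T$-observer gain approach $\sqrt{2q\bar\chi}/(2q)=\Theta/\sqrt2$.

(c) Put $A_0=\hat A+\frac12I$ and

$$
\mathcal R(Y)=A_0Y+YA_0^T+(1+\ell)I+\ell YGY.
$$

By (14), $\mathcal R(I)\le(2+\ell)(I-G)\le0$. Let $\dot Y=\mathcal R(Y)$ with $Y(0)=0$. Then

$$
\ddot Y=Q_1\dot Y+\dot YQ_1^T,\qquad\frac d{dt}(I-Y)=Q_2(I-Y)+(I-Y)Q_2^T-\mathcal R(I),
$$

where $Q_1=A_0+\ell YG$ and $Q_2=A_0+\frac\ell2(I+Y)G$. Variation of constants gives $\dot Y>0$ and $Y\le I$. Thus the solution exists for all times and increases to a limit, again denoted by $Y$, with $0<Y\le I$ and $\mathcal R(Y)=0$.

Let $W=z^TY^{-1}z$ and $\psi=Y^{-1}z$. From (14),

$$
\dot W\le-W-(1+\ell)\|\psi\|^2-\ell\|e\|^2+2\|\psi\|(k+\ell\|e\|)\le-W+k^2.
$$

Hence $\limsup W\le k^2$. Now rotate the basis so that $Y=\mathrm{diag}(y_i)$, and write $g_i=G_{ii}\ge1$. The diagonal entries of $\mathcal R(Y)=0$ give

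$$
0\le\big[1-(2g_i-1)y_i\big]+\ell\big[1-2g_iy_i+g_iy_i^2\big].
$$

Both brackets are strictly decreasing functions of $y_i$ on $[0,1]$. At $y_i=1/(2g_i-1)$, the first vanishes and the second equals $(1-g_i)/(2g_i-1)^2\le0$. Therefore $y_i\le1/(2g_i-1)$. By (16) and $d\ge2$,

$$
G\le\frac d2\,\mathrm{diag}(2g_i-1)\le\frac d2\,Y^{-1}.
$$

So $\|e\|^2\le dW/2$, and (c) follows. ∎

**Remark 4.** i) We have $d\sqrt s-(d+s-1)=(\sqrt s-1)(d-1-\sqrt s)$. Hence the interval $\Omega$ of [2] can be achieved for all the linear systems in Theorem 5 if and only if $d=2$ or $\bar\chi=1$.

ii) The largest value of $\Lambda$ is $d/(2\sqrt{d-1})$, reached for all $\bar\chi\ge d-1$. Among bounds that depend only on $d$, the constant in (c) is therefore optimal up to a factor smaller than $\sqrt2$.

## 4 Numerical examples

**Example 1.** Consider a light mass with dry friction, attached to a relaxing spring whose force is measured through a first-order sensor:

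$$
\begin{aligned}
\dot x_1&=-x_1+x_2+\xi^{(1)},& y&=x_1,\\
\dot x_2&=-x_2-100x_3+\xi^{(2)},\\
0.01\,\dot x_3&=100x_2-x_3+\omega+u,\qquad&\omega&\in-100\,\mathrm{Sign}(x_3).
\end{aligned}
$$

The pair $(A,F)$ is observable. Assumptions 1–3 hold with

$$
P=\mathrm{diag}(1,1,0.01),\qquad\epsilon=1,\qquad L=(0,1,0)^T,\qquad K=0.
$$

Let $\kappa_1=\kappa_2=1$. Then (2) gives $100$, Theorem 4 gives $R_*=10$, and $\Omega=[0,1]$.

Take the periodic stick-slip solution of (12) with $\sigma=0.01$, $\tau=100$, $\nu=1000$ and $a=0.99$. Put

$$
h=(0,\zeta_1,10\zeta_2),\qquad\xi=(-\zeta_1,\,1.01\zeta_1,\,0),\qquad\omega^\pm=\frac{|w|\pm w}{10}-100.
$$

Here $\xi$ also has a matched part, which hides $\zeta_1$ from the sensor. Since $t_\nu<0.0063$, (13) gives $1.01|\zeta_1|<1$. Thus Assumption 4 holds.

Let $c_3=10|\zeta_2|$, and let $c_1,c_2$ solve the first two equations without uncertainty. Define $u$ by the third equation, with state $c$ and $\omega=|w|/10-100$. Then $c\pm h$ are trajectories with uncertainties $\pm\xi$, the same input and the same output. A quarter of the way through each slip,

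$$
h_3=9.9\,\frac{\nu t_\nu}{2\pi}\exp\Big(\frac{(\sigma-\tau)t_\nu}8\Big)>9.1.
$$

So every observer has $\limsup\|e(t)\|>9.1$ on one of these trajectories. If the friction is removed, Theorem 5(a) with $d=2$ gives the bound $1$. The friction law is dissipative and exactly known, yet it raises the best achievable error by a factor greater than nine.

**Example 2.** For the rotor with friction in [2, Example 2], $F=(1,0,0)$ and

$$
P=\begin{pmatrix}0.2958&0.0417&0.0600\\0.0417&0.0286&0\\0.0600&0&0.0326\end{pmatrix}.
$$

Here $\lambda_{\max}\approx0.315$, $\lambda_{\min}\approx0.0123$, $\lambda_0=0.0286$ and $\max_{v\in S}\|Pv\|/\|v\|^2\approx0.0141$. In units of $k/\epsilon$, the bound (2) is about $8.1$ and the endpoint of $\Omega$ is about $0.315$, whereas $R_*\approx0.083$. For these data, observer (8) does better than $\Omega$. The value $R_*$ is optimal for the class $\Sigma(P,F,\epsilon)$, and it is an upper bound for the rotor itself.

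## 5 Conclusions

For a prescribed triple $(P,F,\epsilon)$ with at least two unmeasured directions, we have found the best time instant estimate, the smallest closed convex symmetric attractive set and the smallest $T$-observer gain that can be guaranteed under the assumptions of [2]. In the worst case, one friction contact makes the square root of the condition number unavoidable for every observer. For linear systems, the corresponding factor saturates at $d/(2\sqrt{d-1})$.

Any further reduction must use more information about the system or its input. Our scalar and linear extremal systems rely on a fast rotation, so it is natural to ask for the optimal constants when $\|A\|$ is also bounded. The exact constant in Theorem 5(c) for $d\ge3$ also remains to be found.
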